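\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bayes}{\mathcal{B}}

\begin{document}

\title{A sharp covering formula for the minimax risk over arbitrary sets of sparse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy methods usually determine a minimax risk only up to constant factors. We show that for sparse parameters a multiscale covering bound gives the constant as well. Let $\Theta$ be any set of $k$-sparse vectors; no convexity, symmetry or stability under shrinkage is assumed. Consider linear regression with a standard Gaussian design, Gaussian noise of known variance $\sigma^2$, and $n\ge C_\eps k$ observations. Give a ball of radius $r$ the cost $(1+r^2/\sigma^2)^{n/2}$. We prove that the minimax squared error is the squared radius of the largest ball containing a finite part of $\Theta$ that has no cheaper fractional cover. The identity holds up to factors $1\pm\eps$ in the risk and in $n$, and an additive term $C_\eps\sigma^2k/n$, uniformly in the dimension and the signal-to-noise ratio. An analogous formula holds for fixed designs with a small restricted isometry constant. As an application, we compute the limiting risk of double sparse regression as a function of its element-wise and group-wise beta-min levels, when both sparsity levels diverge and active groups are sparse, and we find the sharp boundary for the oracle rate and for almost full recovery. The results are information-theoretic, and we do not claim an efficient algorithm.
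\end{abstract}

\section{Introduction}

In many regression problems more is known about the coefficients than their sparsity. The support may follow a group structure, and the nonzero entries may be bounded away from zero or restricted to a few values. All such knowledge can be expressed by a parameter set $\Theta$. We observe
\[
y=X\beta^*+\xi,\qquad X\in\R^{n\times p},\quad \xi\sim\mathcal N(0,\sigma^2\mathbb I_n),\quad \beta^*\in\Theta,
\]
where $\sigma>0$ is known, and we study the minimax risk
\[
\risk(\Theta)=\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\E\|\hat\beta-\beta^*\|^2 .
\]
We call the design \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables, independent of $\xi$. The expectation then includes $X$.

Our starting point is the work of \citet{zhang2023} on double sparsity. The coordinates form $m$ groups of size $d$, and a vector is $(s,s_0)$-sparse if it has at most $s$ active groups and at most $ss_0$ nonzero entries. Under a restricted isometry condition, their thresholding algorithm has squared error of the minimax order
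\[
\frac{\sigma^2}{n}\Big(ss_0\log\frac{ed}{s_0}+s\log\frac{em}{s}\Big).
\]
If every nonzero entry and every active group is large enough, a second stage lowers the error to the oracle order $\sigma^2ss_0/n$. This leaves open where the transition occurs, whether one beta-min condition can compensate for the other, and what the risk is in between.

Existing general theory does not answer these questions. A beta-min class is neither convex nor closed under shrinking coordinates. Moreover, changing $n$ by a constant factor can change the order of its risk. We therefore look for a formula that keeps all constants and applies to every set of sparse vectors. It is based on the following quantity. Throughout, a \emph{prior} is a finitely supported probability measure.

\begin{definition}[Critical radius]\label{def}
Let $h:[0,\infty)\to[1,\infty)$ be strictly increasing. A prior $\pi$ is \emph{$h$-diffuse at radius $r$} if it is carried by a Euclidean ball of radius $r$ and
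\[
\pi\big(B(c,u)\big)\le \frac{h(u)}{h(r)}\qquad\text{for all }c\in\R^p,\ u\ge0 .
\]
The \emph{critical radius} $r_h(\Theta)$ is the supremum of all $r$ at which some prior on $\Theta$ is $h$-diffuse. For $\nu>0$ we write $r_\nu(\Theta)$ and $\bar r_\nu(\Theta)$ for the critical radii associated with
\[
h_\nu(u)=\Big(1+\frac{u^2}{\sigma^2}\Big)^{\nu/2}\qquad\text{and}\qquad \bar h_\nu(u)=\exp\Big(\frac{\nu u^2}{2\sigma^2}\Big).
\]
\end{definition}

\subsection{Related Work}

The description of minimax rates by metric entropy goes back to \citet{lecam1973}, \citet{birge1983} and \citet{yang1999}. See \citet{neykov2023} for convex sets in the Gaussian sequence model. These results are general, but they lose constant factors. The balance between description length and approximation error that underlies Definition~\ref{def} also appears in the index of resolvability of \citet{barron1991}, where it gives upper bounds.

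Sharp constants have been found for particular classes. They include $\ell_q$ balls \citep{donoho1994}, sparse vectors under Gaussian designs \citep{su2016,guo2024}, group sparse vectors under orthogonal designs \citep{brzyski2019}, and sparse vectors with a beta-min condition \citep{ndaoud2019,ndaoud2020}. The regression results assume that $n$ is much larger than $k\log(p/k)$. \citet{verzelen2012} showed that the risk grows exponentially below this sample size, with unspecified constants in the exponent. For double sparsity, rates are given by \citet{cai2022}, \citet{zhang2023} and \citet{li2023}, and \citet{liu2025} give rate-optimal signal conditions for exact recovery.

In method, the closest work concerns sharp transitions for specific priors. \citet{reeves2019} proved an all-or-nothing transition in regression for the uniform prior on binary vectors with $k$ below $\sqrt p$, and \citet{niles2020} proved one for Gaussian additive models under an overlap condition. \citet{mossel2023} and \citet{lee2025} treat planted copies of general graphs. We use two ideas from this area. The first is to classify competing vectors by the intersection of their support with the true one \citep{wainwright2009,scarlett2017}. The second is to study a posterior sample through a truncated second moment and a lower bound on the marginal likelihood, as in the proof of the spread lemma by \citet{mossel2022}. To our knowledge, no formula with sharp constants was known for arbitrary sets of sparse vectors, even for an orthogonal design.

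\subsection{Main Results and Contributions}

Let $\Theta$ be any nonempty set of $k$-sparse vectors, let $\eps\in(0,1)$, and let the design be Gaussian with $n\ge C_\eps k$. Our main result is
\begin{equation}\label{main}
(1-\eps)\,r_{(1+\eps)n}(\Theta)^2-C_\eps\frac{\sigma^2k}{n}\ \le\ \risk(\Theta)\ \le\ (1+\eps)\,r_{(1-\eps)n}(\Theta)^2+C_\eps\frac{\sigma^2k}{n},
\end{equation}
where $C_\eps$ depends on $\eps$ only. The additive term has the order of the least squares risk with known support. Our contributions are as follows.

\begin{itemize}
\item We prove \eqref{main} with no condition on $p$ or on the signal-to-noise ratio (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It covers the range $k\ll n\lesssim k\log(p/k)$, in which the design need not be a restricted isometry.

\item We show that one estimator attains the upper bound on as many as $e^k$ sets at once, at the price of a term that is exponentially small in $n$ relative to the largest squared critical radius (Theorem~\ref{thm:adapt}).

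\item We prove \eqref{main}, with $\bar r$ in place of $r$, for every fixed design whose isometry constant on $\Theta$ is at most $\eps^2/100$ (Theorem~\ref{thm:fixed}). This includes the Gaussian sequence model.

\item We solve the double sparse problem with element-wise and group-wise beta-min levels $a_1$ and $a_2$, when $s$, $s_0$ and $d/s_0$ diverge and both levels are on the critical scale (Theorem~\ref{thm:double}). Outside boundary cases, the limiting risk is the largest root of a scalar equation. For nearly isometric designs, the boundary for the oracle rate is
\begin{equation}\label{boundary}
\frac{\log(d/s_0)}{a_1^2}+\frac{\log(m/s)}{a_2^2}=\frac{n}{2\sigma^2}.
\end{equation}
For signals of constant amplitude and nearly isometric designs, we also give a combinatorial formula that holds for every family of $k$-element supports (Theorem~\ref{thm:spread}).
\end{itemize}

\subsection{Organization}

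Section~\ref{sec:minimax} interprets the critical radius and states the two halves of \eqref{main}. Section~\ref{sec:adapt} treats adaptation and fixed designs. Section~\ref{sec:oracle} contains the applications to beta-min conditions, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $B(c,r)$ for the closed ball. For an integer $k\ge1$, $\Sigma_k$ is the set of vectors in $\R^p$ with at most $k$ nonzero entries. The support of $b$ is $S_b$. For $T\subseteq[p]$, the vector $b_T\in\R^p$ equals $b$ on $T$ and vanishes elsewhere, and $\mathbf 1_T$ is the indicator vector of $T$. The law of the data when $\beta^*=b$ is $P_b$, with expectation $\E_b$. The Bayes risk of a prior $\pi$ is $\bayes(\pi)$. Positive constants $C_\eps$ and $c_\eps$ depend on $\eps$ alone and may change between lines. Parameter sets are nonempty, and $\eps\in(0,1)$.

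\section{Analysis of the minimax risk}\label{sec:minimax}

In this section the design is Gaussian.

\subsection{The critical radius as a covering scale}

The function $h_n$ measures volume. If $\|\beta^*-c\|\le u$, then $y$ typically lies within distance about $\sqrt{n(\sigma^2+u^2)}$ of $Xc$, and the volume of this region is proportional to $h_n(u)$. One may thus expect the data to improve the localization of $\beta^*$ exactly when the current ball can be replaced by smaller balls of lower total cost.

A \emph{fractional cover} of a finite set $A$ is a finite list of balls $B_j=B(c_j,u_j)$ with weights $\omega_j\ge0$ such that $\sum_{j:\,b\in B_j}\omega_j\ge1$ for every $b\in A$. Its \emph{cost} is $\sum_j\omega_jh(u_j)$.

\begin{lemma}\label{lem:dual}
Let $0\le r\le R$, and let $A$ be a finite subset of $\Theta$ contained in a ball of radius $R$.
\begin{itemize}
\item[(i)] If a prior $\pi$ on $A$ satisfies $\pi(B(c,u))\le h(u)/h(R)$ for all $c$ and all $u\le r$, then $r_h(\Theta)\ge r$.
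\item[(ii)] If $r>r_h(\Theta)$, then $A$ has a fractional cover with radii at most $r$ and cost less than $h(R)$.
\end{itemize}
\end{lemma}

Conversely, if $\pi$ is $h$-diffuse at radius $r$, then integrating the covering condition against $\pi$ shows that every fractional cover of its support costs at least $h(r)$. Hence $r_h(\Theta)$ is the supremum of the radii of balls containing a finite part of $\Theta$ with no cheaper fractional cover. This is a finite form of the duality behind Frostman's lemma \citep[Chapter 8]{mattila1995}. It follows directly from Definition~\ref{def} that $r_\nu$ and $\bar r_\nu$ are nonincreasing in $\nu$ and nondecreasing in $\Theta$.

\subsection{Analysis of estimation error}

Draw $\theta$ from a prior $\pi$, generate the data from $P_\theta$, and draw $\theta'$ from the posterior. The triple $(\theta',X,y)$ has the same law as $(\theta,X,y)$, the two vectors are exchangeable given the data, and
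\begin{equation}\label{replica}
\bayes(\pi)=\tfrac12\,\E\|\theta-\theta'\|^2 .
\end{equation}
Let $T=S_\theta\cap S_{\theta'}$. On $T$ both vectors are close to the least squares fit on $T$, and hence to each other. Outside $T$ they are orthogonal, and $\theta'$ uses columns of $X$ that played no part in generating $y$. Given $\theta$, there are at most $2^k$ possibilities for $T$. These facts allow both bounds to be computed without losing a constant.

To connect them with Definition~\ref{def} we must pass from balls to sets of coordinates. The next lemma does so at a price that does not involve $p$.

\begin{lemma}\label{lem:sparse}
Let $\eta\in(0,1]$ and $K=k+\lceil k/\eta^2\rceil$. For $c\in\R^p$, let $J(c)$ index the $\min(K,p)$ entries of $c$ that are largest in absolute value. Then every $b\in\Sigma_k$ satisfies
\[
\|b_{J(c)^c}\|^2\le\|b-c_{J(c)}\|^2\le(1+3\eta)\|b-c\|^2 .
\]
\end{lemma}

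\subsection{Upper bound for the risk}

\begin{theorem}\label{thm:upper}
Let $\Theta\subseteq\Sigma_k$, and let the design be Gaussian with $n\ge C_\eps k$. Then
\[
\risk(\Theta)\le(1+\eps)\,r_{(1-\eps)n}(\Theta)^2+C_\eps\frac{\sigma^2k}{n}.
\]
\end{theorem}

The proof runs as follows. If $\theta'$ is far from $\theta_T$, then it lies in one of the small balls given by Lemma~\ref{lem:dual}. The leading coordinates of that ball must then reduce the residual sum of squares substantially. Under $P_\theta$ these coordinates are irrelevant, and the cover is too cheap for such a reduction to occur by chance.

\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Let the design be Gaussian with $n\ge C_\eps k$. If a prior $\pi$ on $\Sigma_k$ is $h_{(1+\eps)n}$-diffuse at radius $r$, then
\[
\bayes(\pi)\ge(1-\eps)r^2-C_\eps\frac{\sigma^2k}{n}.
\]
Consequently, the lower bound in \eqref{main} holds for every $\Theta\subseteq\Sigma_k$.
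\end{theorem}

The center of the ball carrying $\pi$ has squared error at most $r^2$ and uses no data. Theorem~\ref{thm:lower} says that the data barely improve on it. In view of Theorem~\ref{thm:upper}, such priors account for the whole minimax risk, within the tolerances of \eqref{main}.

\begin{remark}
The slack in $n$ matters only where the critical radius changes abruptly. Suppose that along a sequence of problems $n/k\to\infty$, $R_0\gg\sigma^2k/n$, and $r_{tn}(\Theta)^2/R_0$ converges for $t$ near $1$ to a function $x(t)$ that is continuous at $1$. Then \eqref{main} gives $\risk(\Theta)/R_0\to x(1)$. Theorem~\ref{thm:double} shows that the risk can indeed jump.
\end{remark}

\section{Adaptation and fixed designs}\label{sec:adapt}

\subsection{Adaptation to an unknown parameter set}

In the proof of the upper bound, only the set containing $\theta'$ has to be covered. It is irrelevant which set contains $\theta$. This gives an adaptive statement.

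\begin{theorem}\label{thm:adapt}
Let $\Theta_1,\dots,\Theta_N\subseteq\Sigma_k$ with $N\le e^k$, and let the design be Gaussian with $n\ge C_\eps k$. Assume that the radii $\rho_i=r_{(1-\eps)n}(\Theta_i)$ are finite. Then there is an estimator $\hat\beta$ such that, for all $i$ and all $b\in\Theta_i$,
\[
\E_b\|\hat\beta-b\|^2\le\Big(1+\frac\eps2\Big)\rho_i^2+C_\eps\frac{\sigma^2k}{n}+e^{-c_\eps n}\max_{j\le N}\rho_j^2 .
\]
\end{theorem}

For instance, there are at most $k^2$ integer pairs $(s,s_0)$ with $ss_0\le k$. For large $k$, the list can contain all of them together with a grid of beta-min levels of polynomial size.

\subsection{Designs with a restricted isometry property}

\begin{assumption}\label{ass}
The design is fixed, and for all $b,b'\in\Theta$,
\[
(1-\delta)\|b-b'\|^2\le\frac1n\|X(b-b')\|^2\le(1+\delta)\|b-b'\|^2 .
\]
\end{assumption}

For sets of $(s,s_0)$-sparse vectors, this follows from the condition DSRIP$(2s,s_0,\delta)$ of \citet{zhang2023}.

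\begin{theorem}\label{thm:fixed}
Let $\Theta\subseteq\Sigma_k$, and let Assumption~\ref{ass} hold with $\delta\le\eps^2/100$. Then
\[
(1-\eps)\,\bar r_{(1+\eps)n}(\Theta)^2-C_\eps\frac{\sigma^2k}{n}\le\risk(\Theta)\le(1+\eps)\,\bar r_{(1-\eps)n}(\Theta)^2+C_\eps\frac{\sigma^2k}{n}.
\]
Moreover, if $\Theta=\Theta_1\cup\dots\cup\Theta_N$ with $N\le e^k$, then a single estimator has risk at most $(1+\eps)\bar r_{(1-\eps)n}(\Theta_i)^2+C_\eps\sigma^2k/n$ on $\Theta_i$ for every $i$.
\end{theorem}

\section{Sharp beta-min conditions for the oracle rate}\label{sec:oracle}

\subsection{Double sparse regression}

Let $p=md$, and let $s\le m$ and $s_0\le d$ be positive integers. Denote by $\Theta(a_1,a_2)$ the set of $(s,s_0)$-sparse vectors whose nonzero entries have absolute value at least $a_1$ and whose active groups have norm at least $a_2$. Put
\[
k=ss_0,\qquad H=ss_0\log\frac d{s_0}+s\log\frac ms,\qquad R_0=\frac{2\sigma^2H}{n}.
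\]

\begin{assumption}\label{ass:regime}
Along a sequence of problems, $s$, $s_0$ and $d/s_0$ tend to infinity, and $ss_0\log(d/s_0)/H\to w_1\in[0,1]$. For fixed $\alpha_1,\alpha_2>0$,
\[
ss_0\,a_1^2=\alpha_1R_0,\qquad s\,a_2^2=\alpha_2R_0 .
\]
Either the design is Gaussian and $2H/n\to\kappa\in[0,\infty)$, or Assumption~\ref{ass} holds on $\Theta(a_1,a_2)$ with $\delta\to0$, in which case we set $\kappa=0$.
\end{assumption}

Let $w_2=1-w_1$, and define for $x\ge0$
\[
f(x)=w_1\min\Big(1,\frac x{\alpha_1}\Big)+w_2\min\Big(1,\frac x{\alpha_2}\Big),\qquad
\psi(x)=\frac{\log(1+\kappa x)}{\kappa},
\]
with $\psi(x)=x$ when $\kappa=0$.

\begin{theorem}\label{thm:double}
Let Assumption~\ref{ass:regime} hold, and write $\risk=\risk(\Theta(a_1,a_2))$.
\begin{itemize}
\item[(i)] If $f(\alpha_i)\ne\psi(\alpha_i)$ for $i=1,2$, then $\risk/R_0\to x_*$, where $x_*$ is the largest root of $f(x)=\psi(x)$.
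\item[(ii)] If $f(\alpha_i)<\psi(\alpha_i)$ for $i=1,2$, then $\risk=O(\sigma^2ss_0/n)$. The support and the active groups can be estimated with $o(ss_0)$ and $o(s)$ expected errors, respectively, uniformly over the class.
\item[(iii)] If $f(\alpha_i)>\psi(\alpha_i)$ for some $i$, then $\risk\asymp R_0$. Every estimator of the support makes $\Omega(ss_0)$ expected errors in the worst case.
\end{itemize}
\end{theorem}

Table~\ref{tab} gives the root when $\kappa=0$. Here $\Gamma=w_1/\alpha_1+w_2/\alpha_2$ is the limiting ratio of the left side of \eqref{boundary} to its right side.

\begin{table}[htb]
\centering
\caption{Minimax risk under Assumption~\ref{ass:regime} with $\kappa=0$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Signal levels & $\lim\risk/R_0$ & Oracle rate\\
\midrule
$\alpha_1<1$ and $\alpha_2<1$ & $1$ & no\\
$\alpha_1>1$ and $\Gamma>1$ & $w_2\alpha_1/(\alpha_1-w_1)$ & no\\
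$\alpha_2>1$ and $\Gamma>1$ & $w_1\alpha_2/(\alpha_2-w_2)$ & no\\
$\Gamma<1$ & $0$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
On this scale, the sufficient conditions of \citet{zhang2023} read $\alpha_1,\alpha_2>32$. Their result concerns an efficient algorithm and allows a constant $\delta$. For $\kappa=0$, the information-theoretic threshold on the diagonal $\alpha_1=\alpha_2$ is $1$. Off the diagonal, the two conditions can be traded against each other along the curve $\Gamma=1$. The limiting risk is continuous on $\{\Gamma>1\}$ within the range of the table, and it jumps to zero across the curve.
\end{remark}

\subsection{Arbitrary families of supports}

For signals of constant amplitude, the critical radius is determined by the spread measures used in the study of sunflowers and thresholds \citep{alweiss2021,frankston2021}. Let $\mathcal F$ be a family of $k$-element subsets of $[p]$. For $\lambda>0$, let $j(\lambda)$ be the largest $j\ge0$ for which there are a set $T$ of size $k-j$ and a random $S\in\mathcal F$ containing $T$ such that
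\[
P(U\subseteq S)\le e^{-\lambda|U|}\qquad\text{for all }U\subseteq T^c .
\]

\begin{theorem}\label{thm:spread}
Let $\Theta=\{a\mathbf 1_S:S\in\mathcal F\}$ with $a>0$, and put $\lambda=na^2/(2\sigma^2)$. If Assumption~\ref{ass} holds with $\delta\le\eps^2/1600$, then
\[
(1-\eps)\,j\big((1+\eps)\lambda\big)-\frac{C_\eps k}{\lambda}\le\frac{\risk(\Theta)}{a^2}\le(1+\eps)\,j\big((1-\eps)\lambda\big)+\frac{C_\eps k}{\lambda}.
\]
\end{theorem}

The minimax Hamming risk lies between $\risk(\Theta)/a^2$ and $4\risk(\Theta)/a^2$; the second bound follows by thresholding at $a/2$. Suppose that $\lambda\to\infty$. Then almost full recovery is possible if $j((1-\eps)\lambda)=o(k)$, and it is possible only if $j((1+\eps)\lambda)=o(k)$.

\section{Conclusion}\label{sec:conclusion}

For Gaussian designs with $n\gg k$ and for nearly isometric fixed designs, one covering scale determines the minimax risk over any set of $k$-sparse vectors, within the tolerances of \eqref{main}. Finding a sharp constant or a sharp threshold thereby becomes a deterministic problem about $\Theta$. For double sparsity, elementary counting solves this problem in the regime of Assumption~\ref{ass:regime}.

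Our estimators come from a minimax theorem, and they use $\sigma$. We have not determined for which sets the same risk can be reached in polynomial time. Correlated designs, non-Gaussian noise and approximate sparsity also remain outside our results.

\appendix
\section*{Appendix}

Appendix A proves the results stated above, and Appendix B contains four auxiliary lemmas. Given $\eps$, we put $\eta=\eps^2/500$ and take $K$ and $J(\cdot)$ from Lemma~\ref{lem:sparse}. For a Gaussian design, we take the constant in $n\ge C_\eps k$ so large that $k+K\le\eta n$.

For $T\subseteq[p]$, let $\hat\beta^T\in\R^p$ be the least squares estimator supported on $T$, and let $Q(T)=\|y-X\hat\beta^T\|^2$. Define
\[
v_b(T)=\sigma^2+\|b_{T^c}\|^2,\qquad L(T,U)=\log\frac{Q(T)}{Q(T\cup U)} .
\]
For $x>0$, we say that $b$ is \emph{$x$-regular on $T$} if
\[
\|\hat\beta^T-b_T\|^2\le(e^x-1)v_b(T)\qquad\text{and}\qquad \frac{e^{-x}}4\le\frac{Q(T)}{nv_b(T)}\le4e^x .
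\]
If $b$ and $b'$ are both $x$-regular on $T$, then $v_b(T)\le16e^{2x}v_{b'}(T)$. The triangle inequality gives $\|b_T-b'_T\|^2\le34e^{2x}(e^x-1)v_{b'}(T)$, and therefore
\begin{equation}\label{close}
\|b_T-b'_T\|^2\le(e^{36x}-1)v_{b'}(T),\qquad \sigma^2+\|b'-b_T\|^2\le e^{36x}v_{b'}(T).
\end{equation}

\section*{Appendix A: Proofs of main results}

\subsection*{Proof of Lemma~\ref{lem:dual}}

(i) The ratio $\pi(B(c,u))/h(u)$ attains its maximum, because it suffices to consider the smallest enclosing balls of subsets of $A$. If the maximum equals $1/h(R)$, the given ball of radius $R$ attains it. Otherwise the maximum is larger, and every maximizer has radius greater than $r$. In both cases some maximizer $B^*$ has radius $r^*\ge r$. For every ball $B$ of radius $u$,
\[
\pi(B\mid B^*)\le\frac{\pi(B)}{\pi(B^*)}\le\frac{h(u)}{h(r^*)} .
\]
Thus $\pi(\cdot\mid B^*)$ is $h$-diffuse at radius $r^*$.

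(ii) Let $B_j=B(c_j,u_j)$ run through those smallest enclosing balls of nonempty subsets of $A$ that have radius at most $r$. By linear programming duality, the least cost of a fractional cover by these balls equals the largest mass $M$ of a measure $\mu$ on $A$ with $\mu(B_j)\le h(u_j)$ for all $j$. Such a measure satisfies $\mu(B(c,u))\le h(u)$ for all $c$ and all $u\le r$. If $M\ge h(R)$, part (i) applied to $\mu/M$ gives $r_h(\Theta)\ge r$, a contradiction. \qed

\subsection*{Proof of Lemma~\ref{lem:sparse}}

Write $J=J(c)$ and $S=S_b$. The first inequality is immediate, and for the second we may assume $K<p$. The set $J\setminus S$ has at least $k/\eta^2$ elements, so
\[
\max_{i\notin J}c_i^2\le\frac{\eta^2}{k}\|c_{J\setminus S}\|^2\le\frac{\eta^2}{k}\|b-c\|^2 .
\]
Hence $\|c_{S\setminus J}\|\le\eta\|b-c\|$. Since $b-c_J=(b-c)_{J\cup S}+c_{S\setminus J}$, we get $\|b-c_J\|\le(1+\eta)\|b-c\|$. Finally, $(1+\eta)^2\le1+3\eta$. \qed

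\subsection*{Proof of Theorems~\ref{thm:upper} and~\ref{thm:adapt}}

Theorem~\ref{thm:upper} is trivial if the radius is infinite. Otherwise it follows from Theorem~\ref{thm:adapt} with $N=1$, since $e^{-c_\eps n}\le\eps/2$ for $n\ge C_\eps$. We prove Theorem~\ref{thm:adapt}.

Let $\tau_i^2=\rho_i^2+\sigma^2k/n$, so that $\tau_i>\rho_i$, and let $\tau(b)=\min\{\tau_i:b\in\Theta_i\}$. By Lemma~\ref{lem:minimax}, it suffices to show that every prior $\pi$ on $\bigcup_i\Theta_i$ satisfies
\begin{equation}\label{goal}
\bayes(\pi)\le\Big(1+\frac\eps2\Big)\E\,\tau(\theta)^2+C_\eps\frac{\sigma^2k}{n}+e^{-c_\eps n}\max_i\tau_i^2 .
\end{equation}
Fix $\pi$, let $A$ be its support, and let $x>0$.

\subsubsection*{Step 1 (Relevant coordinates reduce the residual).}

For $b\in A$, let $\mathcal G_1(b)$ be the event that $b$ is $x$-regular on every $T\subseteq S_b$ and that
\begin{equation}\label{signal}
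L(T,U)\ge(1-\eta)\log\frac{v_b(T)}{v_b(T\cup U)}-x\qquad\text{for all disjoint }T,U\subseteq S_b .
\end{equation}
Parts (i) and (iii) of Lemma~\ref{lem:ls} give $P_b(\mathcal G_1(b)^c)\le4\cdot3^ke^{-\eta nx/20}$.

\subsubsection*{Step 2 (Irrelevant coordinates do not).}

Fix $b\in A$, $T\subseteq S_b$, $i\le N$ and an integer $l\ge0$. Define $R_{il}\ge\tau_i$ by $\sigma^2+R_{il}^2=(\sigma^2+\tau_i^2)e^{l/n}$. By Lemma~\ref{lem:dual}(ii), the set $A\cap\Theta_i\cap B(b_T,R_{il})$ has a deterministic fractional cover by balls $B(c_j,u_j)$ with $u_j\le\tau_i$ and
\begin{equation}\label{kraft}
\sum_j\omega_je^{-(1-\eps)nz_j/2}\le1,\qquad\text{where}\quad z_j=\log\frac{\sigma^2+R_{il}^2}{\sigma^2+u_j^2}\ge\frac ln .
\end{equation}
Call the $j$th ball \emph{spurious} if some $U\subseteq J(c_j)\setminus S_b$ satisfies $L(T,U)\ge(1-\eps/2)z_j+x$. We have $(1-\eta)^2(1-\eps/2)\ge1-3\eps/4$. Lemma~\ref{lem:ls}(ii) and a union bound over $U$ show that the $j$th ball is spurious with $P_b$-probability at most
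\[
(1+1/\eta)^K\,e^{-(1-\eps)nz_j/2}\,e^{-\eps l/8}\,e^{-nx/4}.
\]
Let $\mathcal G_2(b)$ be the event that, for every $(T,i,l)$, the spurious balls have total weight less than $1$. By Markov's inequality and \eqref{kraft},
\[
P_b(\mathcal G_2(b)^c)\le2^kN(1+1/\eta)^Ke^{-nx/4}\sum_{l\ge0}e^{-\eps l/8}\le e^{C_\eps k-nx/4}.
\]

\subsubsection*{Step 3 (Localization of the posterior sample).}

Let $\theta,\theta'$ be as in \eqref{replica}, and put $T=S_\theta\cap S_{\theta'}$. Choose $i$ such that $\theta'\in\Theta_i$ and $\tau_i=\tau(\theta')$. Set
\[
Y=\log\frac{\sigma^2+\|\theta'-\theta_T\|^2}{\sigma^2+\tau_i^2},\qquad \zeta=\frac{\tau_i^2}{\sigma^2+\tau_i^2}.
\]
Since $(\theta',X,y)$ has the law of $(\theta,X,y)$, the event $\mathcal G_1(\theta)\cap\mathcal G_2(\theta)\cap\mathcal G_1(\theta')$ fails with probability at most $e^{C_\eps k-\eta nx/20}$. Suppose that it holds and that $Y>0$.

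Take $l=\lceil nY\rceil$, so that $\theta'\in A\cap\Theta_i\cap B(\theta_T,R_{il})$. In the cover associated with $(\theta,T,i,l)$, the balls containing $\theta'$ have total weight at least $1$. Hence one of them, say $B(c_j,u_j)$, is not spurious. Let $U=(J(c_j)\cap S_{\theta'})\setminus T$. This set is disjoint from $S_\theta$, so
\begin{equation}\label{notspurious}
L(T,U)<(1-\eps/2)z_j+x .
\end{equation}
By \eqref{close} and the choice of $l$,
\[
v_{\theta'}(T)\ge e^{-36x-1/n}(\sigma^2+R_{il}^2).
\]
By Lemma~\ref{lem:sparse} and $u_j\le\tau_i$,
\[
v_{\theta'}(T\cup U)\le\sigma^2+(1+3\eta)u_j^2\le e^{3\eta\zeta}(\sigma^2+u_j^2).
\]
Inserting these bounds into \eqref{signal} with $b=\theta'$ gives
\[
L(T,U)\ge(1-\eta)z_j-37x-1/n-3\eta\zeta .
\]
We compare this with \eqref{notspurious} and use $\eps/2-\eta\ge\eps/3$ to obtain
\[
Y\le z_j\le\frac{114x+3/n+9\eta\zeta}{\eps}\le\frac{114x+3/n}{\eps}+\frac{\eps\zeta}{10}.
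\]
As $x>0$ was arbitrary, the variable $Z=(Y-\eps\zeta/10)_+$ satisfies
\begin{equation}\label{tail}
P(Z>z)\le e^{C_\eps k-c_\eps nz}\qquad\text{for all }z>0 .
\end{equation}

\subsubsection*{Step 4 (Integration).}

The supports of $\theta$ and $\theta'$ are disjoint outside $T$. Therefore
\begin{equation}\label{pyth}
\|\theta-\theta'\|^2=\|\theta'-\theta_T\|^2+\|\theta-\theta'_T\|^2-\|\theta_T-\theta'_T\|^2 .
\end{equation}
By \eqref{replica} and exchangeability, $\bayes(\pi)\le\E\|\theta'-\theta_T\|^2$. Since $e^{\eps\zeta/10}\le1+\eps\zeta/5$,
\[
\|\theta'-\theta_T\|^2\le\sigma^2(e^Z-1)+(1+\eps/5)\,\tau(\theta')^2e^Z .
\]
When $n/k$ exceeds a sufficiently large constant depending on $\eps$, integrating \eqref{tail} gives
\[
\E(e^Z-1)\le C_\eps k/n,\qquad 2\,\E\big[e^Z;\,Z>\eps/10\big]\le e^{-c_\eps n}.
\]
On $\{Z\le\eps/10\}$ we have $(1+\eps/5)e^Z\le1+\eps/2$. This proves \eqref{goal}. \qed

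\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $\pi$ be carried by $B(t,r)$, and put
\[
J=J(t),\qquad V=\sigma^2+r^2,\qquad \zeta=r^2/V,\qquad \Lambda=n\zeta,\qquad x=\eta\zeta .
\]
The claim is trivial if $r^2\le C_\eps\sigma^2k/n$. Otherwise $n\ge C_\eps k$ gives $\Lambda\ge C_\eps k/2$. We may therefore assume that $\Lambda/k$ exceeds any prescribed constant depending on $\eps$.

Let $\phi_b$, $\phi_b^T$ and $\phi_*$ be the densities, evaluated at $y$, of
\[
\mathcal N(Xb,\sigma^2\mathbb I_n),\qquad \mathcal N(Xb_T,v_b(T)\mathbb I_n),\qquad \mathcal N(Xt_J,V\mathbb I_n).
\]
Let $\phi_\pi=\sum_b\pi(b)\phi_b$. As $\phi_\pi$ is the conditional density of $y$ given $X$,
\begin{equation}\label{plant}
P\big(\phi_\pi<e^{-\eta\Lambda}\phi_*\big)\le e^{-\eta\Lambda}\le\eps/10 .
\end{equation}

\subsubsection*{Step 1 (Typical vectors).}

Call $b$ in the support of $\pi$ \emph{typical} if, for every $T$ with $J\subseteq T\subseteq J\cup S_b$, it is $x$-regular on $T$ and
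\begin{equation}\label{typical}
\frac{\phi_b^T}{\phi_*}\le\Big(\frac{V}{v_b(T)}\Big)^{n/2}e^{10\eta\Lambda}.
\end{equation}
We show that this has $P_b$-probability at least $1-\eps/10$.

Let $V_b=\sigma^2+\|b-t_J\|^2$. By Lemma~\ref{lem:sparse}, $v_b(T)\le V_b\le(1+3\eta\zeta)V$. Under $P_b$, the vectors
\[
W=\frac{y-Xt_J}{\sqrt{V_b}},\qquad W'=\frac{y-Xb_T}{\sqrt{v_b(T)}}
\]
are standard Gaussian. Because $b_T-t_J$ is supported on $T$, their coordinatewise correlation $\varrho$ satisfies $\varrho^2=v_b(T)/V_b$. Thus $1-\varrho^2\le\|b-t_J\|^2/V_b\le4\zeta$. Moreover,
\[
2\log\frac{\phi_b^T}{\phi_*}-n\log\frac V{v_b(T)}\le\|W\|^2-\|W'\|^2+3\eta\zeta\|W\|^2 .
\]
The vectors $W-W'$ and $W+W'$ are independent. Hence $\|W\|^2-\|W'\|^2$ has the law of $2\sqrt{1-\varrho^2}\,\|G\|g$, where $G\sim\mathcal N(0,\mathbb I_n)$ and $g\sim\mathcal N(0,1)$ are independent. Each of the events $\|W\|>2\sqrt n$, $\|G\|>2\sqrt n$ and $g>\eta\sqrt\Lambda$ has probability at most $e^{-\eta^2\Lambda/2}$. So, except with probability $3e^{-\eta^2\Lambda/2}$, the right side above is at most $8\eta\Lambda+12\eta\Lambda$, which gives \eqref{typical}. Together with Lemma~\ref{lem:ls}(i), this yields
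\[
P_b(b\text{ is not typical})\le2^k\big(3e^{-\eta^2\Lambda/2}+3\cdot2^{k+K}e^{-\eta\Lambda/8}\big)\le\eps/10 .
\]

\subsubsection*{Step 2 (Large overlaps are unlikely).}

For $b,b'$ in the support of $\pi$, put
\[
T=J\cup(S_b\cap S_{b'}),\qquad z(b,b')=\frac{\sigma^2+\|b'-b_T\|^2}{V},\qquad z_0=1-\frac{\eps\zeta}4 .
\]
Let $\mathcal E(b,b')$ be the event that $b$ and $b'$ are typical, $\phi_\pi\ge e^{-\eta\Lambda}\phi_*$, and $z(b,b')\le z_0$. Then
\[
P\big(\mathcal E(\theta,\theta')\big)=\sum_{b,b'}\pi(b)\pi(b')\,\E_b\Big[\frac{\phi_{b'}}{\phi_\pi};\,\mathcal E(b,b')\Big].
\]
On $\mathcal E(b,b')$, inequalities \eqref{close} and \eqref{typical} imply $\phi_{b'}^T/\phi_*\le M$, where $M=z(b,b')^{-n/2}e^{28\eta\Lambda}$.

Under $P_b$, the columns of $X$ indexed by $S_{b'}\setminus T$ are independent of $(X_T,y)$. Averaging over them gives $\E_b[\phi_{b'}\mid X_T,y]=\phi_{b'}^T$. Both $\phi_{b'}^T$ and $\phi_*$ are functions of $(X_T,y)$, so
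\[
\E_b\Big[\frac{\phi_{b'}}{\phi_\pi};\,\mathcal E(b,b')\Big]\le e^{\eta\Lambda}\,\E_b\Big[\frac{\phi_{b'}}{\phi_*};\,\frac{\phi^T_{b'}}{\phi_*}\le M\Big]\le e^{29\eta\Lambda}z(b,b')^{-n/2}.
\]
The left side vanishes if $z(b,b')>z_0$.

Fix $b$ and one of the at most $2^k$ possible sets $T$. For $b'\sim\pi$, diffuseness says that the distribution function of $(\sigma^2+\|b'-b_T\|^2)/V$ is at most $z^{(1+\eps)n/2}$. Since $z^{-n/2}\mathrm I(z\le z_0)$ is nonincreasing in $z$,
\begin{align*}
P\big(\mathcal E(\theta,\theta')\big)&\le2^ke^{29\eta\Lambda}\int_0^{z_0}z^{-n/2}\,d\big(z^{(1+\eps)n/2}\big)
=2^ke^{29\eta\Lambda}\,\frac{1+\eps}{\eps}\,z_0^{\eps n/2}\\
&\le\frac{2^{k+1}}{\eps}\exp\Big(29\eta\Lambda-\frac{\eps^2\Lambda}8\Big)\le\frac{2^{k+1}}{\eps}e^{-\eps^2\Lambda/16}\le\frac\eps{10}.
\end{align*}

\subsubsection*{Step 3 (Conclusion).}

By exchangeability, the same bound holds for $\mathcal E(\theta',\theta)$. Combine these bounds with Step 1 and \eqref{plant}, and let $T=J\cup(S_\theta\cap S_{\theta'})$. With probability at least $1-\eps/2$, both vectors are typical and
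\[
\|\theta'-\theta_T\|^2>(1-\eps/4)r^2,\qquad \|\theta-\theta'_T\|^2>(1-\eps/4)r^2 .
\]
On this event, \eqref{close} gives $\|\theta_T-\theta'_T\|^2\le72\eta\zeta\cdot2V\le\eps r^2/2$. Identity \eqref{pyth} holds for this $T$ as well, so $\|\theta-\theta'\|^2\ge2(1-\eps/2)r^2$. By \eqref{replica}, $\bayes(\pi)\ge(1-\eps/2)^2r^2\ge(1-\eps)r^2$. \qed

\subsection*{Proof of Theorem~\ref{thm:fixed}}

Put $\gamma=\eps/10$. Let $\pi$ be a prior on $\Theta$ with support $A$. Let $M_\pi(t)$ be its Bayes risk when we observe $\sqrt t\,\theta+g$ with $g\sim\mathcal N(0,\mathbb I_p)$.

Fix $\nu>0$. Consider an auxiliary Gaussian design $X'$ with $n'$ rows and noise variance $n'\sigma^2/\nu$, and let $n'\to\infty$. By sufficiency, the Bayes risk given $X'$ is a bounded continuous function of $X'^\top X'/n'$, which tends to $\mathbb I_p$ in probability. Hence the Bayes risk of the auxiliary model tends to $M_\pi(\nu/\sigma^2)$.

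In the auxiliary model, Theorems~\ref{thm:lower} and~\ref{thm:adapt} with parameter $\gamma$ involve the cost functions
\[
h^\pm(u)=\Big(1+\frac{\nu u^2}{n'\sigma^2}\Big)^{(1\pm\gamma)n'/2}.
\]
For $u\le r$ we have $h^+(u)/h^+(r)\ge\bar h_{(1+\gamma)\nu}(u)/\bar h_{(1+\gamma)\nu}(r)$. If $\pi$ is $\bar h_{(1+\gamma)\nu}$-diffuse at radius $r$, it is therefore $h^+$-diffuse, and Theorem~\ref{thm:lower} gives in the limit
\begin{equation}\label{seqlower}
M_\pi(\nu/\sigma^2)\ge(1-\gamma)r^2-C_\gamma\sigma^2k/\nu .
\end{equation}

A prior on $A$ can be diffuse only at a radius $r\le\operatorname{diam}A$. For large $n'$ and all $u\le r\le\operatorname{diam}A$, we have $h^-(u)/h^-(r)\le\bar h_{(1-2\gamma)\nu}(u)/\bar h_{(1-2\gamma)\nu}(r)$. Hence $r_{h^-}(A\cap\Theta_i)\le\bar r_{(1-2\gamma)\nu}(\Theta_i)$. Apply Theorem~\ref{thm:adapt} to the nonempty sets $A\cap\Theta_i$. Its last term vanishes in the limit, and we obtain
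\begin{equation}\label{sequpper}
M_\pi(\nu/\sigma^2)\le(1+\gamma)\,\E\min_{i:\,\theta\in\Theta_i}\bar r_{(1-2\gamma)\nu}(\Theta_i)^2+C_\gamma\sigma^2k/\nu .
\end{equation}

For the fixed design, Lemma~\ref{lem:compare} gives
\[
(1-4\gamma)M_\pi\big((1+\gamma)n/\sigma^2\big)\le\bayes(\pi)\le(1+3\gamma)M_\pi\big((1-2\gamma)n/\sigma^2\big).
\]
The lower bound of the theorem follows from \eqref{seqlower} with $\nu=(1+\gamma)n$. The upper bounds follow from \eqref{sequpper} with $\nu=(1-2\gamma)n$ and Lemma~\ref{lem:minimax}, after discarding the sets $\Theta_i$ for which the claimed bound is infinite. \qed

\subsection*{Proof of Theorem~\ref{thm:double}}

Let $\kappa_n=2H/n$ for a Gaussian design and $\kappa_n=0$ for a fixed design. Define $\psi_n$ as $\psi$ with $\kappa_n$ in place of $\kappa$. Define $f_n$ as $f$ with the weights $k\log(d/s_0)/H$ and $s\log(m/s)/H$. If $h$ denotes $h_\nu$ for a Gaussian design and $\bar h_\nu$ for a fixed one, then
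\[
\log h\big(\sqrt{xR_0}\big)=\frac\nu n\,H\psi_n(x).
\]
We have $H/k\to\infty$, so $\sigma^2k/n=o(R_0)$, and $n/k\to\infty$ in the Gaussian case. For each fixed $\eps$, Theorems~\ref{thm:upper} and~\ref{thm:lower}, or Theorem~\ref{thm:fixed}, therefore apply eventually.

\subsubsection*{Step 1 (Upper bound on the critical radius).}

Fix $\eps<1/4$ and $\nu=(1-\eps)n$. Let a prior on $\Theta(a_1,a_2)$ be diffuse at radius $r=\sqrt{xR_0}$ and carried by $B(t,r)$. Put $J=J(t)$ and $x'=(1+\eps)x$.

By Lemma~\ref{lem:sparse}, each $b$ in the support of the prior satisfies $\|b_{J^c}\|^2\le x'R_0$. By the beta-min conditions, $b$ has at most $j_1=k\min(1,x'/\alpha_1)$ nonzero entries outside $J$, and at most $j_2=s\min(1,x'/\alpha_2)$ active groups disjoint from $J$. To count the possible supports we use
\[
\sum_{i\le j}\binom Mi\le\Big(\frac Mq\Big)^j\Big(1+\frac qM\Big)^M\le\Big(\frac Mq\Big)^je^q\qquad(0<q\le M).
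\]
There are at most $4^K$ choices for $S_b\cap J$ and the active groups meeting $J$. There are at most $(m/s)^{j_2}e^s$ choices for the other active groups. The remaining entries lie among at most $sd$ positions, which gives at most $(d/s_0)^{j_1}e^k$ choices. The logarithm of the number of supports is therefore at most $(1+\eps)Hf_n(x)+C_\eps k$.

Let $u=\sigma\sqrt{k/n}$, so that $\log h(u)\le k/2$. The vectors in $B(t,r)$ with a given support are covered by at most $(1+2r/u)^k$ balls of radius $u$. The total cost is at least $h(r)$, and hence
\[
(1-\eps)H\psi_n(x)\le(1+\eps)Hf_n(x)+C_\eps k+k\log(1+2r/u).
\]
Put $z=H\psi_n(x)/k$. From $x\le\psi_n(x)e^{\kappa_n\psi_n(x)}$ we get $(r/u)^2=2Hx/k\le2ze^{\kappa_nkz/H}$. Since $\kappa_nk/H\to0$, eventually $\log(1+2r/u)\le\eps z+C_\eps$. Consequently,
\begin{equation}\label{scalar}
(1-2\eps)\psi_n(x)\le(1+\eps)f_n(x)+C_\eps k/H .
\end{equation}
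As $f_n\le1$, the solutions of \eqref{scalar} are uniformly bounded, and their limit points satisfy $(1-2\eps)\psi(x)\le(1+\eps)f(x)$. Letting $\eps\downarrow0$ and using compactness, we conclude that
\begin{equation}\label{limsup}
\limsup\risk/R_0\le\max\{x\ge0:f(x)\ge\psi(x)\}=x_* .
\end{equation}

\subsubsection*{Step 2 (Lower bound on the critical radius).}

Let $x>0$ satisfy $f(x)>\psi(x)$. Put
\[
s'=\big\lfloor s\min(1,x/\alpha_2)\big\rfloor,\qquad s_0'=\big\lfloor k\min(1,x/\alpha_1)/s'\big\rfloor,\qquad j=s's_0' .
\]
Then $s'\asymp s$ and $s_0'\asymp s_0$, so eventually $1\le s_0'\le d$. Choose $s'$ groups uniformly at random, and choose $s_0'$ coordinates uniformly and independently within each of them. Call the resulting set $S$, and let $\theta=\sqrt{xR_0/j}\,\mathbf 1_S$. Since $xR_0/j\ge a_1^2$ and $xR_0/s'\ge a_2^2$, the set $\Theta'$ of possible values of $\theta$ lies in $\Theta(a_1,a_2)$.

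A set $U$ that can be contained in $S$ meets at least $|U|/s_0'$ groups. Therefore
\[
P(U\subseteq S)\le\Big(\frac{s'}m\Big)^{|U|/s_0'}\Big(\frac{s_0'}d\Big)^{|U|}=e^{-\lambda|U|},\qquad\text{where}\quad \lambda j=s'\log\frac m{s'}+j\log\frac d{s_0'} .
\]
We have $\lambda j/H\to f(x)$. For small $\eps$, Lemma~\ref{lem:flat} thus applies eventually with $\nu=(1+\eps)n$ and $R=xR_0$. Using Theorem~\ref{thm:lower} or~\ref{thm:fixed} and letting $\eps\downarrow0$, we obtain
\begin{equation}\label{liminf}
\liminf\risk/R_0\ge\liminf\risk(\Theta')/R_0\ge x .
\end{equation}

\subsubsection*{Step 3 (Conclusions).}

The points $\alpha_1,\alpha_2$ cut $[0,\infty)$ into intervals on which $f$ is affine and $f-\psi$ is convex.

For (i), the case $x_*=0$ follows from \eqref{limsup}. If $x_*>0$, then $x_*$ is interior to one of these intervals. The function $f-\psi$ vanishes at $x_*$ and is negative to its right, so it is positive immediately to its left. Now \eqref{limsup} and \eqref{liminf} prove (i).

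For (ii), there is $c>0$ such that eventually $f_n\le(1-c)\psi_n$ at $0$, $\alpha_1$ and $\alpha_2$. This extends to the bounded intervals by convexity, and to the unbounded one because $f_n$ is constant there. For a small fixed $\eps$, \eqref{scalar} then gives $\psi_n(x)=O(k/H)$, and hence $x=O(k/H)$. Thus $\risk=O(\sigma^2k/n)$.

Take an estimator with this risk, and threshold its entries at $a_1/2$ and its group norms at $a_2/2$. Each wrong decision contributes at least $a_1^2/4$ or $a_2^2/4$ to the squared error. The expected numbers of errors are therefore $O(k^2/H)=o(k)$ and $O(sk/H)=o(s)$.

For (iii), use \eqref{limsup}, and \eqref{liminf} with $x=\alpha_i$. A support estimator $\hat S$ gives the estimator $\sqrt{xR_0/j}\,\mathbf 1_{\hat S}$, whose squared error on $\Theta'$ is $(xR_0/j)|\hat S\triangle S|$. By \eqref{liminf}, the worst-case value of $\E|\hat S\triangle S|$ is at least $(1-o(1))j\asymp k$. \qed

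\subsection*{Proof of Theorem~\ref{thm:spread}}

We use Theorem~\ref{thm:fixed} and Lemma~\ref{lem:flat} with parameter $\gamma=\eps/4$, and we now take $\eta=\gamma^2/500$. Note that $\sigma^2/n=a^2/(2\lambda)$.

For the lower bound, let $j=j((1+\eps)\lambda)$. The claim is trivial unless $\lambda j\ge C_\eps k$. In that case, since $1+\eps\ge(1+\gamma)^2$, Lemma~\ref{lem:flat} with $R=ja^2$ gives $\bar r_{(1+\gamma)n}(\Theta)^2\ge(1-\gamma)ja^2$, which suffices.

For the upper bound, let $\pi$ be $\bar h_{(1-\gamma)n}$-diffuse at radius $a\sqrt z$, and put $\lambda'=(1-\gamma)\lambda$. We regard $\pi$ as the law of a random $S\in\mathcal F$. Choose $T$ to maximize $\pi(S\supseteq T)e^{(1-\gamma)\lambda'|T|}$, and let $j=k-|T|$. Maximality gives $\pi(S\supseteq U\mid S\supseteq T)\le e^{-(1-\gamma)\lambda'|U|}$ for all $U\subseteq T^c$. Hence $j\le j((1-\eps)\lambda)$.

Diffuseness, applied to the ball $B(a\mathbf 1_T,a\sqrt j)$, gives $\pi(S\supseteq T)\le e^{\lambda'(j-z)}$. On the other hand, Lemma~\ref{lem:sparse} provides a set $J$ with $|J|\le K$ such that $|S\setminus J|\le(1+3\eta)z$ almost surely. So some $T_0\subseteq J$ with $|T_0|\ge k-(1+3\eta)z$ satisfies $\pi(S\supseteq T_0)\ge2^{-K}$. Comparing $T$ with $T_0$ yields
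\[
\lambda'(j-z)-(1-\gamma)\lambda'j\ge-K-(1-\gamma)(1+3\eta)\lambda'z .
\]
It follows that $(\gamma-3\eta)z\le\gamma j+K/\lambda'$, and thus $z\le(1+\gamma)j+C_\eps k/\lambda$. Theorem~\ref{thm:fixed} completes the proof. \qed

\section*{Appendix B: Auxiliary lemmas}

\begin{lemma}\label{lem:ls}
Let the design be Gaussian, let $b\in\R^p$, $0<\eta\le1/2$ and $x>0$, and let $T,U$ be disjoint sets with $|T|+|U|\le\eta n$.
\begin{itemize}
\item[(i)] $P_b(b\text{ is not $x$-regular on }T)\le3\cdot2^{|T|}e^{-nx/8}$.
\item[(ii)] If $b_U=0$, then $P_b(L(T,U)\ge x)\le\eta^{-|U|}e^{-(1-\eta)^2nx/2}$.
\item[(iii)] If $\ell=\log(v_b(T)/v_b(T\cup U))$, then $P_b(L(T,U)<(1-\eta)\ell-x)\le e^{-\eta nx/20}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D\sim\mathrm{Beta}(a,j/2)$ for an integer $j\ge1$. Then $D$ is stochastically larger than a $\mathrm{Beta}(a,j)$ variable. The negative logarithm of the latter is a sum of $j$ independent exponential variables with rates $a,a+1,\dots,a+j-1$. The Chernoff bound gives
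\begin{equation}\label{beta}
P(-\log D\ge x)\le t^{-j}e^{-(1-t)ax}\qquad(0<t<1).
\end{equation}
Write $n_T=n-|T|\ge n/2$. Under $P_b$, the vector $y-Xb_T$ has law $\mathcal N(0,v_b(T)\mathbb I_n)$ and is independent of $X_T$.

(i) Let $j=|T|$. For $j\ge1$, Hotelling's distribution shows that $\|\hat\beta^T-b_T\|^2/v_b(T)$ is distributed as a ratio $\chi^2_j/\chi^2_{n-j+1}$ of independent variables. By \eqref{beta} with $t=1/2$, it exceeds $e^x-1$ with probability at most $2^je^{-nx/8}$. Next, $Q(T)/v_b(T)\sim\chi^2_{n_T}$. With $t=e^{-x}/2$, Chernoff bounds give
\[
P(\chi^2_{n_T}>4ne^x)\le2^{n/2}e^{-ne^x}\le e^{-nx},\qquad
P\Big(\chi^2_{n_T}<\frac{ne^{-x}}4\Big)\le(te^{1-t})^{n_T/2}\le e^{-nx/8}.
\]

(ii) We may assume $U\ne\emptyset$. The matrix $X_U$ is independent of $(X_T,y)$, so $Q(T\cup U)/Q(T)$ has law $\mathrm{Beta}((n_T-|U|)/2,|U|/2)$. Apply \eqref{beta} with $t=\eta$.

(iii) Since $L(T,U)\ge0$, we may assume $\ell>0$. Project the vectors
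\[
\frac{y-Xb_T}{\sqrt{v_b(T)}}\qquad\text{and}\qquad\frac{y-Xb_{T\cup U}}{\sqrt{v_b(T\cup U)}}
\]
onto the orthogonal complement of the columns of $X_T$, and call the results $W$ and $W'$. Given $X_T$, they are standard Gaussian in dimension $n_T$, with coordinatewise correlation $e^{-\ell/2}$. We have $Q(T)=v_b(T)\|W\|^2$ and $Q(T\cup U)\le v_b(T\cup U)\|W'\|^2$. The event in (iii) therefore implies $e^{-z}\|W'\|^2\ge\|W\|^2$, where $z=\eta\ell+x$.

A $2\times2$ determinant calculation gives
\[
\E\exp\Big\{\frac t2\big(e^{-z}\|W'\|^2-\|W\|^2\big)\Big\}=\big\{1+t(1-e^{-z})-t^2e^{-z}(1-e^{-\ell})\big\}^{-n_T/2}
\]
for all $t\ge0$ at which the expression in braces on the right is positive. Optimizing over $t$ bounds the probability by $e^{-n_TF/2}$, where
\[
F=\log\Big(1+\frac{\sinh^2(z/2)}{1-e^{-\ell}}\Big).
\]
Note that $1-e^{-\ell}\le\min(1,z/\eta)$. If $z\le\eta$, then $F\ge\log(1+\eta z/4)\ge\eta z/5$. If $z>\eta$, convexity of $\log\cosh$ gives
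\[
F\ge2\log\cosh(z/2)\ge\frac z\eta\log(1+\eta^2/4)\ge\frac{\eta z}5 .
\]
The claim follows from $z\ge x$ and $n_T\ge n/2$.
\end{proof}

The next lemma is a form of the minimax theorem of decision theory \citep[Chapter 2]{lecam1986}. We include a proof because $\Theta$ may be unbounded.

\begin{lemma}\label{lem:minimax}
Let the design be Gaussian or fixed, and let $F:\Theta\to[0,\infty)$. If $\bayes(\pi)\le\sum_b\pi(b)F(b)$ for every prior on $\Theta$, then some estimator satisfies $\E_b\|\hat\beta-b\|^2\le F(b)$ for all $b\in\Theta$.
\end{lemma}

\begin{proof}
Let $A\subseteq\Theta$ be finite and let $t>0$. The vectors in $\R^A$ that dominate the risk of some estimator form a convex set, because the loss is convex. If none of them were coordinatewise below $F+t$, a separating hyperplane would give a prior on $A$ with $\bayes(\pi)\ge\sum_b\pi(b)F(b)+t$. Hence some estimator has risk at most $F+t$ on $A$.

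Fix $b_0\in\Theta$. The laws $P_b$ are mutually absolutely continuous. For $b\in\Theta$ and $t>0$, the set of $\hat\beta\in L^2(P_{b_0};\R^p)$ with $\E_b\|\hat\beta-b\|^2\le F(b)+t$ is convex, and it is closed by Fatou's lemma. It is thus weakly closed, and it is weakly compact when $b=b_0$. These sets have the finite intersection property, so they have a common element.
\end{proof}

The interpolation in the next proof uses the identity of \citet{guo2005}: the derivative of the mutual information in a Gaussian channel with respect to the signal-to-noise ratio is half the minimum mean squared error. The monotonicity of this information under contractions was shown by \citet{aishwarya2024}.

\begin{lemma}\label{lem:compare}
Let $0<\gamma\le1/10$, and let Assumption~\ref{ass} hold with $\delta\le\gamma^2$. For every prior $\pi$ on $\Theta$, with $t=n/\sigma^2$ and $M_\pi$ as in the proof of Theorem~\ref{thm:fixed},
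\[
(1-4\gamma)M_\pi((1+\gamma)t)\le\bayes(\pi)\le(1+3\gamma)M_\pi((1-2\gamma)t).
\]
\end{lemma}

\begin{proof}
We may take $\delta=\gamma^2$. Let $I(t_1,t_2)$ be twice the mutual information between $\theta\sim\pi$ and the pair $(\sqrt{t_1}\,\theta+g_1,\ \sqrt{t_2/n}\,X\theta+g_2)$, where $g_1,g_2$ are independent standard Gaussian vectors. Let $\theta'$ be a posterior sample given this pair. Applying the identity to each channel conditionally on the other gives
\[
\partial_1I=\tfrac12\E\|\theta-\theta'\|^2,\qquad \partial_2I=\tfrac1{2n}\E\|X(\theta-\theta')\|^2 .
\]
Thus $(1-\delta)\partial_1I\le\partial_2I\le(1+\delta)\partial_1I$. Integrating along line segments, we get for all $z\ge0$
\[
I((1-\delta)z,0)\le I(0,z)\le I((1+\delta)z,0).
\]
The function $\partial_1I$ is a Bayes risk, so it is nonincreasing in both arguments. It equals $M_\pi(z)$ at $(z,0)$ and $\bayes(\pi)$ at $(0,t)$. Consequently,
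\begin{align*}
(1-\delta)\gamma t\,\bayes(\pi)&\le I(0,t)-I(0,(1-\gamma)t)\le(\gamma+2\delta)t\,M_\pi((1-2\gamma)t),\\
(1+\delta)\gamma t\,\bayes(\pi)&\ge I(0,(1+\gamma)t)-I(0,t)\ge(\gamma-3\delta)t\,M_\pi((1+\gamma)t).
\end{align*}
Substituting $\delta=\gamma^2$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $h$ be $h_\nu$ or $\bar h_\nu$, let $R>0$, and fix a vector $b$. Let $S$ be a random $j$-element subset of $[p]\setminus S_b$ such that $P(U\subseteq S)\le e^{-\lambda|U|}$ for all $U$. Assume that $\theta=b+\sqrt{R/j}\,\mathbf 1_S$ takes its values in $\Theta\subseteq\Sigma_k$. If
\[
\lambda j\ge(1+\eps)\log h(\sqrt R)\qquad\text{and}\qquad\lambda j\ge C_\eps k,
\]
then $r_h(\Theta)^2\ge(1-\eps)R$.
\end{lemma}

\begin{proof}
Consider a ball $B(c,u)$ with $z=u^2/R\le1-\eps$. If it contains $\theta$, then Lemma~\ref{lem:sparse} gives $|S\cap J(c)|\ge(1-z-3\eta)j$. A union bound over the subsets of $J(c)$ yields
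\[
\log P(\theta\in B(c,u))\le K-(1-z-3\eta)\lambda j\le-\frac{(1-z)\lambda j}{1+\eps}\le-(1-z)\log h(\sqrt R).
\]
The second inequality holds once $(\eps^2/2-3\eta)\lambda j\ge K$. Since $\log h(u)$ is a concave function of $u^2$ that vanishes at $0$, the right side is at most $\log h(u)-\log h(\sqrt R)$. The law of $\theta$ is carried by $B(b,\sqrt R)$, so Lemma~\ref{lem:dual}(i) applies.
\end{proof}

\end{document}
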